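\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\C}{\mathcal{C}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\title{The exact region determined by Blomqvist's $\beta$, Kendall's $\tau$ and Spearman's $\rho$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schreyer, Paulin and Trutschnig (2017) found all pairs of values that Kendall's $\tau$ and Spearman's $\rho$ can take. We add Blomqvist's $\beta$ and determine the exact region of all three measures over the class of bivariate copulas. For every attainable pair $(\beta,\tau)$ we give the sharp lower and upper bound for $\rho$, construct shuffles attaining them, and show that every value in between occurs. The lower bound has a closed form for $\tau>(1+\beta)^2/4$. Otherwise it is, at each point, the least of finitely many algebraic expressions. The upper bound follows by reflection. The proofs rest on a count of triples and on a rearrangement of discordant pairs.
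\end{abstract}

\noindent\emph{Keywords:} Copulas, Concordance, Shuffle, Rearrangement, Optimization

\noindent\emph{MSC:} 62H20, 62H05

\section{Introduction}

Blomqvist's $\beta$, Kendall's $\tau$ and Spearman's $\rho$ are the three measures around which Kruskal \cite{Kr} built his classical account of ordinal association. Like Gini's $\gamma$ and Spearman's footrule $\phi$, they are functions on the class $\C$ of bivariate copulas. The restrictions that such measures $\kappa_1,\dots,\kappa_n$ impose on each other are recorded by the region
$$
\Omega_{\kappa_1,\dots,\kappa_n}:=\{(\kappa_1(C),\dots,\kappa_n(C)):C\in\C\}.
$$

Pairs are by now well understood. The regions $\Omega_{\beta,\tau}$ and $\Omega_{\beta,\rho}$ are classical \cite{Kr,Ne}. The region $\Omega_{\tau,\rho}$ was found in \cite{SPT}, more than sixty years after the inequalities of Daniels \cite{Da} and of Durbin and Stuart \cite{DS}. The lower boundary of $\Omega_{\phi,\rho}$ is due to Kokol Bukov\v{s}ek and Stopar \cite{KS}, and Tschimpke, Schreyer and Trutschnig \cite{TST} derived it again by shifting mass in shuffles. The upper boundary of $\Omega_{\phi,\rho}$ and the region $\Omega_{\rho,\gamma}$, both listed as unknown in \cite{TST}, have since been obtained by optimal transport \cite{AR,ARS}. Recent work has also turned to triples. As far as we know, none of the triples treated so far contains $\rho$ (see Table \ref{tab}).

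\begin{table}[h]
\centering
\begin{tabular}{|c|cccc|}
\hline
triple & $(\beta,\phi,\gamma)$ & $(\phi,\gamma,\tau)$ & $(\beta,\phi,\tau)$ & $(\beta,\tau,\rho)$\\
\hline
exact region & \cite{KM} & \cite{KLMS} & \cite{FT} & Theorem \ref{main}\\
\hline
\end{tabular}
\caption{Triples of measures of (weak) concordance with known exact region.}\label{tab}
\end{table}

Here we determine the region of Kruskal's three measures. We prove that $(\beta,\tau,\rho)\in\Omega_{\beta,\tau,\rho}$ if and only if
\begin{equation}\label{domain}
-1\le\beta\le1,\qquad \tfrac14(1+\beta)^2-1\le\tau\le1-\tfrac14(1-\beta)^2
\end{equation}
and
\begin{equation}\label{bounds}
\Psi(\beta,\tau)\le\rho\le-\Psi(-\beta,-\tau),
\end{equation}
with $\Psi$ as in Definition \ref{def}. In contrast to $\Omega_{\beta,\phi,\tau}$ (see \cite{FT}), this region is strictly smaller than the set cut out by its three planar projections.

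Since $\tau$ is quadratic in $C$ and already $\Omega_{\tau,\rho}$ is not convex, the region cannot be recovered from supporting planes. Our starting point is instead the idea of \cite[Section 4]{TST}: write $1-\rho$ as a squared $L_2$-norm and increase this norm by a rearrangement that fixes the other measure. We rearrange discordant pairs, and we allow the result to leave the class of copulas. From \cite{SPT} we take the prototypes, the interpretation of Daniels' inequality as a count of triples, and the idea of perturbing the widths of stripes.

Section \ref{sec2} fixes the notation. Section \ref{sec3} defines $\Psi$ and presents the extremal shuffles. Sections \ref{sec4} and \ref{sec5} prove the lower bound for large and for small $\tau$, respectively, and Section \ref{sec6} completes the description of the region.

\section{Notation and preliminaries}\label{sec2}

We write $|E|$ for the Lebesgue measure of $E$ and refer to \cite{Ne} for background on copulas. Let $(U,V)\sim C$ and let $(U',V')$ be an independent copy. Then
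$$
\beta(C)=4C(\tfrac12,\tfrac12)-1,\quad \tau(C)=1-4\,\mathbb P(U<U',V>V'),\quad \rho(C)=1-6\,\mathbb E(V-U)^2.
$$
These measures are continuous and non-decreasing with respect to the pointwise order, and they change sign when $V$ is replaced by $1-V$. A \emph{shuffle} is a copula whose mass lies on finitely many segments of slope $\pm1$ forming the graph of a bijection, up to finitely many points. It is \emph{straight} if all slopes are $+1$. A straight shuffle is described by a permutation and the widths of its stripes. Given $\beta$, we always write
$$
a:=\frac{1-\beta}{4},\qquad b:=\frac{1+\beta}{4},\qquad c:=2b=1-2a.
$$

A \emph{kernel} on a set $Z\subseteq[0,1]$ of measure $\omega$ is a measurable function $w:Z^2\to[-1,1]$ with $w(s,t)=-w(t,s)$. Null sets are ignored throughout. The \emph{score} of $w$ is $x(s):=\int_Z w(s,t)\,dt$. It has integral zero. We set
$$
I:=\iint w^+,\qquad S:=\int x^2,\qquad q:=\omega^2-2I,\qquad p:=\omega^3-3S.
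$$
Two points $s,t$ are \emph{tied} if $w(s,t)=0$ and \emph{discordant} if $|w(s,t)|=1$.

To obtain a kernel from $C$, realize $(U,V)$ on the probability space $[0,1]$. Put $w_C(s,t)=1=-w_C(t,s)$ if $U(s)<U(t)$ and $V(s)>V(t)$, and $w_C=0$ elsewhere. The score is $(V-C(U,V))-(U-C(U,V))=V-U$, so
\begin{equation}\label{dict}
\tau(C)=1-4I=2q-1,\qquad \rho(C)=1-6S=2p-1.
\end{equation}
Let $A,L,R,B$ be the sets on which $(U,V)$ lies in the upper left, lower left, upper right and lower right quadrant of the unit square. We call these sets \emph{quadrants} as well, take them to be intervals, and put $D:=L\cup R$. Their lengths are $a,b,b,a$, and $w=w_C$ satisfies
\begin{equation}\label{adm}
w=1\text{ on }A\times B,\qquad w=0\text{ on }L\times R,\qquad w\ge0\text{ on }(A\times D)\cup(D\times B).
\end{equation}
In particular $a^2\le I\le\frac12-b^2$, which is \eqref{domain}.

Unordered pairs and triples are measured by $\frac12$ and $\frac16$ times the product measure. A triple is \emph{odd} if one or three of its pairs are discordant. For straight shuffles the following lemma is contained in \cite[Lemma 3.2]{SPT}.

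\begin{Lemma}\label{odd}
If $w$ has values in $\{-1,0,1\}$, then $\omega I-S$ is at least the measure of the set of odd triples. In particular $S\le\omega I$.
\end{Lemma}
\begin{proof}
Expanding the square gives $\iiint(w(r,s)+w(s,t)+w(t,r))^2=6(\omega I-S)$. On odd triples the integrand is at least $1$.
\end{proof}

Suppose that $Z$ is split into $Z_1,Z_2$ and $w=1$ on $Z_1\times Z_2$. In terms of the two restrictions we have $I=I_1+I_2+\omega_1\omega_2$ and $S=S_1+S_2+\omega\omega_1\omega_2$, that is,
\begin{equation}\label{add}
q=q_1+q_2,\qquad p=p_1+p_2.
\end{equation}
For copulas this corresponds to placing two squares along the antidiagonal. Under \eqref{adm}, the restrictions to $D$, $L$ and $R$ satisfy
\begin{equation}\label{addD}
q_D=2b^2+q_L+q_R,\qquad p_D=6b^3+p_L+p_R.
\end{equation}

A \emph{chain} $(m_1,\dots,m_n)$ is a kernel with consecutive \emph{blocks} of lengths $m_i\ge0$ such that $w=0$ within blocks and $w=1$ from each block to all later ones. It belongs to the straight shuffle with decreasing permutation and widths $m_i$. By \eqref{add}, $q=\sum m_i^2$ and $p=\sum m_i^3$. The partial sums of the $m_i$ are the \emph{cuts} of the chain. We will often use the following consequence of the formulas preceding \eqref{add}:
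\begin{equation}\label{rate}
\begin{gathered}
\text{moving the cut between two adjacent blocks of total length $m$}\\
\text{changes $S$ by $m$ times the change of $I$.}
\end{gathered}
\end{equation}

For $0<r\le m$ and $k=\lfloor m/r\rfloor$, the \emph{prototype} with mass $m$ and parameter $r$ is the chain $(r,\dots,r,m-kr)$ with $k$ blocks of length $r$. Its values $q$ and $p$ are $P_2(m,r)$ and $P_3(m,r)$, where
$$
P_j(m,r):=kr^j+(m-kr)^j.
$$
For $r=0$ we let the prototype be a single segment of slope $-1$, so that $P_j(m,0):=0$. Both functions are continuous and strictly increasing in $r$, and
\begin{equation}\label{slope}
\frac{dP_3}{dP_2}=\tfrac32\bigl(m-(k-1)r\bigr)\in\bigl[\tfrac32r,3r\bigr]\qquad\text{for }\tfrac m{k+1}<r<\tfrac mk.
\end{equation}
In this notation \cite[Theorem 3.6]{SPT} says that the kernel of a copula with $q=P_2(1,r)$ has $p\ge P_3(1,r)$.

\section{The lower bound and the shuffles attaining it}\label{sec3}

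\begin{Definition}\label{def}
Let $(\beta,\tau)$ satisfy \eqref{domain}. If $\tau>c^2$, put
$$
e:=\frac{1-\tau}4-a^2\in[0,ac),\qquad t:=\frac{1-a-\sqrt{(1-a)^2-4e}}2
$$
and
$$
\Psi(\beta,\tau):=1-12a^3-6\max\Bigl\{3ae+\frac{e^2}a,\ (1-a)e+2act\Bigr\}.
$$
If $\tau\le c^2$, put $\Psi(\beta,\tau):=2\Lambda(\frac{1+\tau}2)-1$, where $\Lambda:=\min\{\Lambda_2,\Lambda_4\}$ and
\begin{align*}
\Lambda_2(q)&:=\min\bigl\{P_3(a,r_1)+P_3(1-a,r_2):\ P_2(a,r_1)+P_2(1-a,r_2)=q,\ r_2\ge c\bigr\},\\
\Lambda_4(q)&:=\min\Bigl\{6b^3+\sum_{i=1}^4P_3(m_i,r_i):\ 2b^2+\sum_{i=1}^4P_2(m_i,r_i)=q\Bigr\}.
\end{align*}
Here $(m_1,m_2,m_3,m_4)=(a,a,b,b)$, each parameter ranges from $0$ to the corresponding mass, and $\min\emptyset=\infty$.
\end{Definition}

The number $t$ is the solution of $t(1-a-t)=e$ in $[0,\min\{a,c\}]$. The case $\tau\le c^2$ corresponds to $2b^2\le q\le a^2+(1-a)^2$, or equivalently to $I\ge a(1-a)$.

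\begin{Lemma}\label{mono}
$\Lambda$ is finite and non-decreasing on $[2b^2,a^2+(1-a)^2]$.
\end{Lemma}
\begin{proof}
The right endpoint is feasible for $\Lambda_2$. From any choice of parameters for $\Lambda_2$, lower $r_2$ to $c$. Since $P_j(1-a,c)=c^j+P_j(a,\min\{a,c\})$, we arrive at a choice for $\Lambda_4$ with $r_3=r_4=b$. From any choice for $\Lambda_4$, lower all parameters to $0$. Along these paths $q$ decreases continuously to $2b^2$, and the objective decreases too.
\end{proof}

\begin{Remark}\label{finite}
Each value of $\Lambda$ is a minimum of finitely many algebraic expressions. We have $\Lambda(2b^2)=6b^3$, so let $q>2b^2$. As just seen, the case $r_2=c$ of $\Lambda_2$ is covered by $\Lambda_4$. By \eqref{slope}, $P_3$ is concave in $P_2$ between consecutive points $r=m/k$. So some minimizer has all parameters but one equal to $0$ or of the form $m/k$, and the remaining one solves a quadratic equation. The largest parameter is at least $q-2b^2$, because $P_2(m,r)\le mr$. Again by \eqref{slope}, every parameter of a minimizer is equal to its mass or at least half of the largest one. Hence only the values $m/k$ with $k\le2/(q-2b^2)$ have to be tried.
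\end{Remark}

\begin{Lemma}\label{attain}
For every $(\beta,\tau)$ satisfying \eqref{domain} some shuffle realizes the triple $(\beta,\tau,\Psi(\beta,\tau))$.
\end{Lemma}
\begin{proof}
Each of the four expressions in Definition \ref{def} comes from a family of shuffles.

(i) Take the straight shuffle with permutation $(1,3,2,4)$ and widths $(b-\frac e{2a},\,a+\frac ea,\,a,\,b-\frac e{2a})$. Exactly the third segment lies in the lower right quadrant. We get $I=a^2+e$ and $S=(2a+\frac ea)I=2a^3+3ae+\frac{e^2}a$.

(ii) Take the straight shuffle with permutation $(2,4,3,5,1)$ and widths $(b,a,a-t,b,t)$. Exactly the first segment lies in the lower left quadrant. We get $I=a(a-t)+t(1-t)=a^2+e$ and
$$
S=ct^2+a^3+(a-t)^3+t(1-t)^2=2a^3+(1-a)e+2act.
$$

(iii) For $\Lambda_2$, place the two prototypes along the antidiagonal. Since $r_2\ge c$, the mass in $[0,\frac12]^2$ is that of the stripe $a\le u\le\frac12$, namely $b$.

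(iv) For $\Lambda_4$, put the prototypes of mass $a$ into $[0,a]\times[1-a,1]$ and $[1-a,1]\times[0,a]$, and those of mass $b$ into $[a,\frac12]^2$ and $[\frac12,1-a]^2$.

The assertion follows from \eqref{dict}, \eqref{add} and \eqref{addD}.
\end{proof}

\section{The lower bound for large $\tau$: counting triples}\label{sec4}

\begin{Theorem}\label{large}
Every copula with $\tau>\frac14(1+\beta)^2$ satisfies $\rho\ge\Psi(\beta,\tau)$.
\end{Theorem}
\begin{proof}
Here $a,b>0$ and $I=a^2+e$. Set $G:=I-S-a(ac-e)$, so that $S=2a^3+(1+a)e-G$. Since $t(a-t)=e-ct$, the claim reads
\begin{equation}\label{goal}
G\ge\min\{e(ac-e)/a,\ 2at(a-t)\}.
\end{equation}

For a quadrant $Q$, let $d_Q(s)$ be the measure of the points of $Q$ discordant with $s$. On $A\cup B$ put $d:=d_L+d_R$, and let $e_A:=\int_Ad$ and $e_B:=\int_Bd$. Let $\mathcal T$ and $\mathcal N$ be the sets of tied and of discordant pairs lying within $A$ or within $B$. Let $\mathcal N'$ be the set of discordant pairs in $D$. With $N:=|\mathcal N|$ and $N':=|\mathcal N'|$ we have
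$$
e=e_A+e_B+N+N'.
$$

For a pair within one quadrant, let $\Delta$ denote the difference of a function at its two points. Let $\sigma$ be the measure of the points outside this quadrant that are discordant with exactly one of the two. Between neighbouring quadrants, discordance is decided by a single coordinate. Therefore
$$
\sigma=|\Delta d_L|+|\Delta d_R|\le c\ \text{ in }A,B,\qquad \sigma=|\Delta d_A|+|\Delta d_B|\le2a\ \text{ in }L,R.
$$
Moving up and to the right within $A$ or $B$ can only lower $d_L$ and raise $d_R$. Moving down and to the right within $L$ or $R$ can only raise $d_A$ and lower $d_B$. Consequently
\begin{equation}\label{planar}
(\Delta d)^2\le b\sigma\ \text{ on }\mathcal T,\qquad e_Ae_B=\int_Dd_A\int_Dd_B\ge\int_{\mathcal N'}|\Delta d_A|\,|\Delta d_B|.
\end{equation}

We count three disjoint kinds of odd triples.
\begin{itemize}
\item Those with one point in each of $A$, $B$, $D$ have measure at least $\int_D(a-d_A)(a-d_B)\ge a^2c-a(e_A+e_B)$.
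\item Those with at least two points in $D$ have measure at least $\int_{A\cup B}d(c-d)+\int_{\mathcal N'}(2a+b-2\sigma)$. Indeed, the first integral counts a pair in $D$ together with a point of $A\cup B$ discordant with exactly one of its members. Such a triple is odd if the pair is tied. For a pair in $\mathcal N'$ the contribution $\sigma$ has to be replaced by $2a-\sigma$, and the opposite quadrant adds $b$.
\item Those with exactly two points in $A$ or exactly two in $B$ have measure $\int_{\mathcal T}\sigma+\int_{\mathcal N}(1-a-\sigma)\ge\int_{\mathcal T}\sigma+aN$.
\end{itemize}
Lemma \ref{odd} now gives
\begin{equation}\label{G}
G\ge2aN+\int_{A\cup B}d(c-d)+\int_{\mathcal T}\sigma+\int_{\mathcal N'}(3a+b-2\sigma).
\end{equation}
The description of the first integral also shows that
\begin{equation}\label{sep}
\int_{A\cup B}d(c-d)\ge\int_{\mathcal N'}\sigma.
\end{equation}
As $\sigma\le2a$ on $\mathcal N'$, we obtain a first bound, $G\ge2aN$.

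For a second bound put $m:=\max\{a,b\}$, $\lambda:=a/m$ and $g(y):=y(ac-y)/m$. We have
$$
a\int_Ad(c-d)=e_A(ac-e_A)-\int_{\text{pairs in }A}(\Delta d)^2,
$$
and likewise for $B$. Using \eqref{planar} on $\mathcal T$ and $|\Delta d|\le c$ on $\mathcal N$, we get
$$
\lambda\int_{A\cup B}d(c-d)+\int_{\mathcal T}\sigma\ \ge\ g(e_A)+g(e_B)-\frac{c^2}mN.
$$
Moreover $g'\le\lambda c$ on $[0,\infty)$, so
$$
g(e_A)+g(e_B)=g(e_A+e_B)+\frac{2e_Ae_B}m\ \ge\ g(e-N)-\lambda cN'+\frac{2e_Ae_B}m.
$$
Insert this into \eqref{G}, estimate $e_Ae_B$ by \eqref{planar}, and apply \eqref{sep} to the remaining fraction $1-\lambda$ of the integral of $d(c-d)$. The result is
$$
G\ge\psi(N)+\int_{\mathcal N'}h(|\Delta d_A|,|\Delta d_B|),
$$
where
\begin{align*}
\psi(N)&:=g(e-N)+(2a-c^2/m)N,\\
h(y,z)&:=3a+b-2\lambda b-(1+\lambda)(y+z)+2\lambda yz/a.
\end{align*}
The function $h$ is affine in each variable. Since $\lambda b=\min\{a,b\}$, its values at the corners of $[0,a]^2$ are $|a-b|+2a$, $|a-b|+(1-\lambda)a$ and $|a-b|$. Hence $h\ge0$ there, and $G\ge\psi(N)$.

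The function $\psi$ is concave, and $N^*:=t(a-t)=e-ct$ satisfies $\psi(N^*)=2aN^*$. Use the first bound if $N\ge N^*$ and the second if $N\le N^*$. In both cases $G\ge\min\{g(e),2aN^*\}$. For $a\ge b$ this is \eqref{goal}. For $a<b$ we have $1-a-t\ge c$ and $c-t\ge a$, so
$$
g(e)=\frac{t(1-a-t)(a-t)(c-t)}b\ge2aN^*,
$$
and \eqref{goal} follows again.
\end{proof}

\section{The lower bound for small $\tau$: rearranging discordant pairs}\label{sec5}

In the lemmas of this section we assume $a,b>0$. A kernel on $[0,1]$ is \emph{admissible} if it satisfies \eqref{adm}. It need not come from a copula. We say that $w'$ \emph{dominates} $w$ if $I(w')\le I(w)$ and $S(w')\ge S(w)$, that is, if $q(w')\ge q(w)$ and $p(w')\le p(w)$. For a chain on $[0,1]$ put
$$
\alpha:=\max\{\min\{y,1-y\}:y\text{ is a cut}\}.
$$
A kernel on $[0,1]$ is \emph{standard} in either of two cases:
\begin{itemize}
\item it is a chain with $\alpha=a$;
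\item it is admissible, equals $1$ on $(A\times D)\cup(D\times B)$, and is a chain on each quadrant.
\end{itemize}
We first prove the bound for standard kernels. We then describe optimal admissible kernels, and finally show that they are dominated by standard ones.

\subsection{Chains}

The following observation is a local form of \cite[Lemma 4.2]{SPT}.

\begin{Lemma}\label{three}
Suppose that a non-zero vector with non-negative entries is not a prototype up to order and zeros. Then it can be moved continuously, with its sum and its sum of squares fixed, so that its sum of cubes strictly decreases.
\end{Lemma}
\begin{proof}
There are three positive entries whose two largest differ. Fixing their sum and their sum of squares confines them to a circle. In a suitable angle $\varphi$ on this circle, their sum of cubes is $c_0+c_1\cos3\varphi$ with $c_1>0$. The local minima are the three points at which the two largest entries agree.
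\end{proof}

\begin{Lemma}\label{standard}
Every standard kernel satisfies $p\ge\Lambda(q)$.
\end{Lemma}
\begin{proof}
By Lemma \ref{three} and compactness, prototypes minimize $p$ among chains with given mass and given $q$. So \eqref{add} and \eqref{addD} give $p\ge\Lambda_4(q)$ for standard kernels of the second kind.

A chain with $\alpha=a$ consists, after reversal if necessary, of blocks of total length $a$ followed by blocks of total length $1-a$, the first of which has length at least $c$. Minimize the sum of cubes in each group under these constraints, keeping its sum of squares fixed. If the distinguished block ends up with length $c$, we have a standard kernel of the second kind. Otherwise both groups are prototypes by Lemma \ref{three}, the second with parameter greater than $c$, and $p\ge\Lambda_2(q)$.
\end{proof}

\begin{Lemma}\label{between}
If a kernel with $q>0$ is dominated by a chain with $\alpha\le a$ and by a chain with $\alpha\ge a$, then it is dominated by a chain with $\alpha=a$.
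\end{Lemma}
\begin{proof}
Regard both chains as points of the unit simplex in $\mathbb R^n$, with $n>1/q$. Let $X$ be the compact subset on which $\sum m_i^2\ge q$ and $\sum m_i^3\le p$. On a connected component of $X$, take a minimizer of $\sum m_i^3$. It has $\sum m_i^2=q$, since otherwise we could move towards the barycentre. By Lemma \ref{three} it is a rearrangement of the unique prototype with this value of $q$.

Let this prototype have $k$ blocks of length $r$ and remainder $z<r$. All cuts of a rearrangement have the form $ir$ or $ir+z$. If $k=2j$, then $jr$ or $jr+z=1-jr$ is a cut and none lies in between, so $\alpha=jr$. If $k=2j+1$, the same holds for $jr+z$ and $(j+1)r$, so $\alpha=jr+z$. Thus $\alpha$ does not depend on the order of the blocks.

The continuous function $\alpha$ therefore maps the components of $X$ onto intervals with a common point. Hence $\alpha(X)$ is an interval, and it contains $a$.
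\end{proof}

\subsection{The structure of optimal kernels}

\begin{Lemma}\label{structure}
Let $I_0\ge a^2$ and $\delta>0$. Among the admissible kernels with $I\le I_0$, the functional $S-\delta I$ has a maximizer $w$ with values in $\{-1,0,1\}$ and the following properties.
\begin{enumerate}
\item[(i)] On each quadrant $w$ is a chain.
\item[(ii)] Let $A'$ be the last block of $A$ and $B'$ the first block of $B$. Then $w=1$ on $(A\setminus A')\times D$ and on $D\times(B\setminus B')$.
\item[(iii)] Call the other blocks of $A$ and $B$ \emph{outer}. Two adjacent outer blocks of one quadrant have total length at least $\max\{|A'|,|B'|\}$.
\end{enumerate}
\end{Lemma}
\begin{proof}
\emph{Step 1: Existence.} Averaging over the cells of fine grids refining the quadrants preserves admissibility, does not increase $I$ and approximates $S$. The cells of each quadrant can then be sorted by score. So the supremum is unchanged if we require $x$ to be non-increasing on each quadrant. The admissible kernels with this property and $I\le I_0$ form a weakly compact subset of $L_2$. On it $I=\frac12\iint|w|$ is lower semicontinuous, and $S$ is continuous by Helly's selection theorem. Among the maximizers in this set, choose $w$ with the largest value of $\int_Ax-\int_Bx$.

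\emph{Step 2: A threshold.} Call an ordered pair \emph{free} if it lies within one quadrant, in $A\times D$ or in $D\times B$. For another kernel $w'$ with score $x'$ we have
\begin{equation}\label{convex}
S(w')-S(w)=2\iint(w'^+-w^+)(s,t)\,\bigl(x(s)-x(t)\bigr)\,ds\,dt+\int(x'-x)^2.
\end{equation}
So $w$ maximizes $\iint w'^+(s,t)(2x(s)-2x(t)-\delta)$ among admissible $w'$ with $\iint w'^+\le I_0$. An optimal choice fills the free pairs in decreasing order of $x(s)-x(t)$ and uses none of negative weight. Hence there is $\theta_0\ge\delta/2$ such that, on free pairs, $w^+=1$ where $x(s)-x(t)>\theta_0$ and $w^+=0$ where $x(s)-x(t)<\theta_0$.

Up to a null set, the free pairs with $x(s)-x(t)=\theta_0$ form countably many rectangles whose sides are level sets of $x$ within quadrants. On each of them $w\equiv0$ or $w\equiv1$. Otherwise we could redistribute $w$ there, keeping its integral but changing $x$, and \eqref{convex} would show that $S$ increases. Thus $w(s,t)\in\{-1,0,1\}$ depends only on the quadrants and scores of $s$ and $t$. For $s$ in a fixed quadrant it is non-decreasing in $x(s)$.

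\emph{Step 3: The score takes finitely many values.} Otherwise some quadrant contains sets $E_1,\dots,E_4$ of positive measure, strictly ordered by score, on whose union $E$ the score varies by less than $\theta_0$. Then $w=0$ on $E^2$. Put
$$
g_i:=\frac{\mathbf 1_{E_{2i-1}}}{|E_{2i-1}|}-\frac{\mathbf 1_{E_{2i}}}{|E_{2i}|},\qquad \xi_i(s):=\int w(s,t)g_i(t)\,dt\qquad(i=1,2).
$$
Neither $\xi_i$ is zero, as $\int\xi_i=-\int xg_i\ne0$. They have disjoint supports, because $w(s,\cdot)$ changes its value at most once along $E$.

For small $g=\varepsilon_1g_1+\varepsilon_2g_2$, give $[0,1]$ the density $1+g$ and return to Lebesgue measure by the distribution function. The new kernel is admissible. Its value $I$ is affine in $(\varepsilon_1,\varepsilon_2)$, while
$$
S=\int(x+\varepsilon_1\xi_1+\varepsilon_2\xi_2)^2+\int x^2g
$$
is strictly convex. Along a line on which $I$ is constant, this contradicts maximality.

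Call the level sets of $x$ within the quadrants \emph{types}. Write $u_i>0$ and $x_i$ for the measure and the score of type $i$, and $w_{ij}$ for the values of $w$.

\emph{Step 4: The threshold can be chosen strict.} Let $(i,j)$ be a free pair of distinct types. Change $w$ between a small part of type $i$ and all of type $j$. If the change is from $0$ to $1$, then to first order $S$ gains $2(x_i-x_j)+u_j$ per unit of $I$. If it is from $1$ to $0$, then $S$ loses $2(x_i-x_j)-u_j$ per unit of $I$. Let $2\theta_-$ be the largest such gain and $2\theta_+$ the smallest such loss. Maximality forces $\theta_-\le\theta_+$. For every $\theta\in[\theta_-,\theta_+]$ and all free pairs of distinct types it follows that
\begin{equation}\label{strict}
w_{ij}=1\ \Rightarrow\ x_i-x_j>\theta,\qquad w_{ij}=0\ \Rightarrow\ x_i-x_j<\theta.
\end{equation}

\emph{Step 5: Proof of (i).} Number the types of one quadrant by decreasing score. We claim that at most one pair of consecutive types is tied. By monotonicity this gives (i), each block being a single type or that pair.

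Suppose that $(i,i+1)$ and $(j,j+1)$ are tied, where $i<j$. For $k\in\{i,j\}$ let $X_k:=(x_{k+1},x_k)$, and let $N_k$ be the union of the types $h$ with $w_{kh}\ne w_{k+1,h}$. By Step 2 these differences equal $1$, so $|N_k|=|X_k|=:d_k>0$. In particular $\theta_-$ and $\theta_+$ are finite and positive.

Transfer mass $y\varepsilon_k$ from type $k+1$ to type $k$ for $k\in\{i,j\}$, where $y$ is small. The masses then change by $y\eta$ for a vector $\eta$ with sum zero. The scores change by $y\xi$, where $\xi=-\varepsilon_i\mathbf 1_{N_i}-\varepsilon_j\mathbf 1_{N_j}$. Choose $(\varepsilon_i,\varepsilon_j)\neq0$ so that the term of order $y$ in $I$ vanishes, and choose the sign of $y$ so that the term of order $y$ in $S$ is non-negative. The coefficients of $y^2$ in $I$ and in $S$ are
$$
\kappa:=\sum_{w_{kl}=1}\eta_k\eta_l\qquad\text{and}\qquad\int\xi^2+2\sum_{w_{kl}=1}(x_k-x_l)\eta_k\eta_l.
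$$
Restore the original value of $I$ by the best change from Step 4. Put $\theta:=\theta_+$ if $\kappa>0$ and $\theta:=\theta_-$ otherwise. By \eqref{strict}, $S$ has grown in total by at least $Qy^2+O(|y|^3)$, where
$$
Q:=\int\xi^2+2\sum_{k,l}(x_k-x_l-\theta)^+\eta_k\eta_l.
$$

The function $F(v):=\sum_{x_k>v}\eta_k$ equals $\varepsilon_i\mathbf 1_{X_i}+\varepsilon_j\mathbf 1_{X_j}$. Writing $(x_k-x_l-\theta)^+=\int\mathbf 1\{x_l<v<x_k-\theta\}\,dv$ shows that the last sum is $-\int F(v)F(v+\theta)\,dv$. Since $d_i,d_j<\theta$,
$$
Q=d_i\varepsilon_i^2+d_j\varepsilon_j^2+2\bigl(|N_i\cap N_j|-|X_i\cap(X_j+\theta)|\bigr)\varepsilon_i\varepsilon_j.
$$
Both measures in the bracket lie in $[0,\min\{d_i,d_j\}]$. So $Q>0$ unless either $X_i=X_j+\theta$, or $N_i=N_j$ and $\varepsilon_i=-\varepsilon_j$. The first case contradicts \eqref{strict}. In the second, for every type $h$ in $N_i$, the value $w_{kh}$ drops from $1$ to $0$ after $k=i$ and from $0$ to $-1$ after $k=j$. The coefficient of $y$ in $I$ is then $d_i\varepsilon_i-d_j\varepsilon_j\ne0$, contrary to our choice. Hence $Q>0$, which contradicts maximality.

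\emph{Step 6: Proof of (ii).} We use the compression operation familiar from extremal graph theory. Suppose that a type in $A$ has a lower score than a type in $D$, and take subsets $E,E'$ of these two types with equal positive measure. For $t\notin E\cup E'$, give $w(\cdot,t)$ the larger of its two values on $E$ and the smaller on $E'$, and extend antisymmetrically. This preserves \eqref{adm}, $I$, the sum of the two scores and all other scores. Since $w\ge0$ on $E\times E'$, the new score on $E$ is at least the old score on $E'$. So $S$ does not decrease and $\int_Ax-\int_Bx$ increases. After sorting, this contradicts the choice of $w$.

Thus no score in $D$ exceeds the lowest score in $A$. A type in $A\setminus A'$ has $w=1$ towards the lowest type of $A$, and hence towards all of $D$ by \eqref{strict}. The argument for $B$ is symmetric.

\emph{Step 7: Proof of (iii).} By \eqref{rate}, two adjacent outer blocks of total length $m$ allow us to lower $I$ at a loss of $m$ per unit in $S$. On the other hand, set $w=1$ from a small part of the highest type of $A'$ to the rest of $A'$. By \eqref{convex} this gains, to first order, at least $|A'|$ per unit of $I$. So $m\ge|A'|$, and likewise $m\ge|B'|$.
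\end{proof}

\subsection{Comparison with standard kernels}

\begin{Lemma}\label{compare}
If $w$ is as in Lemma \ref{structure} and $I(w)\ge a(1-a)$, then a standard kernel dominates $w$.
\end{Lemma}
\begin{proof}
By symmetry we may assume $s:=|A'|\ge s':=|B'|$. Put $Z:=A'\cup D\cup B'$ and $\omega:=s+c+s'$. By \eqref{add}, $q(w)$ and $p(w)$ are sums of contributions from $Z$ and from the outer blocks, whatever their order. Note that $q(w)\ge2b^2>0$. Subscripts $Z$ and $D$ refer to restrictions of $w$, and $I_3,S_3$ are the values of the chain $(s,c,s')$.

\emph{Case 1: $I_Z\ge s(c+s')$.} On $A'\cup B'$ let $n$ be the measure of the points of $D$ tied with a given point. On $D$ let $n_A$ and $n_B$ be the measures of the tied points in $A'$ and $B'$, and let $z$ be the score of the restriction to $D$. Put $f_A:=\int_Dn_A$, $f_B:=\int_Dn_B$ and $f:=f_A+f_B$, so that $I_Z=I_3+I_D-f$.

The score within $Z$ is $c+s'-n$ on $A'$, $n-c-s$ on $B'$, and $s'-s+z+n_A-n_B$ on $D$. Therefore
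\begin{align*}
S_Z={}&S_3+S_D-2(c+s)f_A-2(c+s')f_B\\
&+\int_{A'\cup B'}n^2+2\int_Dz(n_A-n_B)+\int_D(n_A-n_B)^2.
\end{align*}
If $E\subseteq D$ meets $L$ and $R$ in sets of measure $\ell$ and $\ell'$, then
$$
2\Bigl|\int_Ez\Bigr|\le2\ell(b-\ell)+2\ell'(b-\ell')\le|E|(c-|E|).
$$
Apply this to the set tied with each point of $A'\cup B'$. It shows that the first two integral terms add up to at most $cf$. The third is at most $sf_A+s'f_B$. Hence
\begin{equation}\label{inner}
S_Z\le S_3+S_D-(c+s')f.
\end{equation}

Setting $w=1$ on $(A'\times D)\cup(D\times B')$ gives a standard kernel with values $I_3+I_D$ and $S_3+S_D$ on $Z$. We now lower its value of $I$ by $f$. First we move cuts inside $L$ and $R$, if necessary until $D$ is a single block. Then we move the cut between $D$ and $B'$ into $B'$. The target is reached, because the assumption of this case means $f\le I_D+cs'$. By \eqref{rate} the loss in $S$ is at most $(c+s')f$. The resulting kernel is standard, and by \eqref{inner} it dominates $w$.

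In the remaining cases $I_Z<s(\omega-s)$. By Lemma \ref{odd}, every chain $(y,\omega-y)$ with $y(\omega-y)=I_Z$ dominates the restriction to $Z$. There is such a $y$ in $[0,s]$, and it yields a chain with $\alpha\le a$ dominating $w$. By Lemma \ref{between} it remains to find one with $\alpha\ge a$.

\emph{Case 2: $s'(s+c)\le I_Z<s(c+s')$.} Here $y$ can also be chosen in $[s,s+c]$, which gives a cut in $[a,1-a]$.

\emph{Case 3: $I_Z=s'(s+c)-\varepsilon$ with $\varepsilon>0$.} Since $I_Z\ge ss'$, we have $\varepsilon\le s'c$. Call the quadrants $A,B$ sides $1,2$. Let $s_i$ be the length of the block $A'$ or $B'$ of side $i$, and let $m_i$ be the length of its largest outer block, or $0$ if there is none. Number the sides so that $a_1:=s_1+m_1\le a_2:=s_2+m_2$.

(a) Suppose that $m_1<c$ and $a_1<a$. Then side $1$ has at least two outer blocks, so $a-s_1\ge s_2$ by Lemma \ref{structure}(iii). In the dominating chain already found, list first the outer blocks of side $2$ and then those of side $1$. The cuts pass from $a-s_2$ to $2a-s_1-s_2\ge a$ in steps shorter than $c$. One of them lies in $[a,1-a]$.

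(b) Suppose that $m_1\ge c$ or $a_1=a$. With $h:=a_2-a_1\ge0$, both alternatives give $h(m_1-c)\ge0$. The discordant pairs between $D$ and $A'\cup B'$ have measure at most $I_Z-ss'=s'c-\varepsilon$. A triple in $A'\times D\times B'$ containing no such pair is odd, so Lemma \ref{odd} gives
$$
\omega I_Z-S_Z\ge ss'c-s(s'c-\varepsilon)=s\varepsilon.
$$
This bound for $S_Z$ is affine in $\varepsilon$. Evaluating it at $\varepsilon=0$ and $\varepsilon=s'c$ shows that $(I_Z,S_Z)$ lies on or below the segment with endpoints
$$
\bigl(I_3-cv,\ S_3-cv(c+v)\bigr),\qquad v\in\{s,\,s+s'\}.
$$

Adjoin the outer blocks $m_1,m_2$ to $Z$. Let $(\bar I,\bar S)$ be the values of this part minus those of the chain $(a_1,c,a_2)$. By \eqref{rate}, $(\bar I,\bar S)$ lies on or below the segment with endpoints
$$
\bar I_v=s_1m_1+s_2m_2-cv,\qquad \bar S_v=a_1s_1m_1+a_2s_2m_2-cv(c+v),
$$
where $v\in\{\max\{s_1,s_2\},\,s_1+s_2\}$.

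We replace this part by four blocks. Two of them have total length $a_1$ and product $\nu\in[0,a_1^2/4]$. The other two have total length $a_2+c$ and product $ca_2+\chi$, where $-ca_2\le\chi\le\chi_0:=(a_2-c)^2/4$. The whole chain then has a cut at $a$ or at $1-a$, so $\alpha\ge a$. The relative values of the four blocks are $(\nu+\chi,\ a_1\nu+(a_2+c)\chi)$. Raising first $\chi$ and then $\nu$, we see that one of these chains dominates $w$ provided that
\begin{equation}\label{polygon}
-ca_2\le\bar I\le\chi_0+\frac{a_1^2}4,\qquad \bar S\le(a_2+c)\bar I,\qquad \bar S\le a_1\bar I+(h+c)\chi_0.
\end{equation}
Each of these inequalities may be checked at the two endpoints.

Since $v\ge s_2$, we have $s_2m_2-cv\le s_2(a_2-c-s_2)\le\chi_0$. This gives the upper bound for $\bar I$, and also
$$
\bar S_v-a_1\bar I_v=h(s_2m_2-cv)+cv(a_2-c-v)\le(h+c)\chi_0.
$$
Next, $v(a_2-v)\le s_1(a_2-s_1)+s_2(a_2-s_2)=s_1(m_1+h)+s_2m_2$, whence
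$$
(a_2+c)\bar I_v-\bar S_v=(h+c)s_1m_1+cs_2m_2-cv(a_2-v)\ge hs_1(m_1-c)\ge0.
$$
Finally, if $m_1\ge c$, then $\bar I_v+ca_2\ge s_1(m_1-c)\ge0$. If $a_1=a$, then $a_2=a$, and $\bar I\ge-ca$ is the hypothesis $I(w)\ge a(1-a)$. This proves \eqref{polygon}.
\end{proof}

\begin{Theorem}\label{small}
Every copula with $\tau\le\frac14(1+\beta)^2$ satisfies $\rho\ge\Psi(\beta,\tau)$.
\end{Theorem}
\begin{proof}
Let $I_0,q_0,p_0$ be the values of $w_C$. We have $I_0\ge a(1-a)$ and must show $p_0\ge\Lambda(q_0)$. If $ab=0$, then $C$ consists of two rescaled copulas in opposite quadrants. Applying \cite[Theorem 3.6]{SPT} to both and using \eqref{add} or \eqref{addD} gives $p_0\ge\Lambda_4(q_0)$.

Otherwise take $\delta>0$ and $w$ from Lemma \ref{structure}. Comparison with $w_C$ shows that $p(w)\le p_0+\frac32\delta$. There is a standard kernel $w'$ with $I(w')\le I_0$ and $S(w')\ge S(w)$. Indeed, for $I(w)\ge a(1-a)$ this is Lemma \ref{compare}. For $I(w)<a(1-a)$ we have $S(w)\le I(w)$ and can take the chain $(a,1-a)$, for which $I=S=a(1-a)$. Lemmas \ref{standard} and \ref{mono} now give
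$$
p_0+\tfrac32\delta\ge p(w')\ge\Lambda(q(w'))\ge\Lambda(q_0),
$$
and we let $\delta\to0$.
\end{proof}

\section{The exact region}\label{sec6}

\begin{Theorem}\label{main}
A triple $(\beta,\tau,\rho)$ belongs to $\Omega_{\beta,\tau,\rho}$ if and only if it satisfies \eqref{domain} and \eqref{bounds}. For every $(\beta,\tau)$ satisfying \eqref{domain}, both bounds in \eqref{bounds} are attained by shuffles.
\end{Theorem}
\begin{proof}
Condition \eqref{domain} was derived in Section \ref{sec2}. Theorems \ref{large} and \ref{small} give the lower bound, and Lemma \ref{attain} gives a shuffle $C_0$ attaining it. Reflection changes the sign of all three measures. It therefore gives the upper bound and a shuffle $C_1$ attaining it.

It remains to reach the values in between. The copulas with $C(\frac12,\frac12)=b$ have a pointwise least element $C^-$ and a pointwise greatest element $C^+$ (see \cite[Theorem 3.2.3]{Ne}). For $t\in[0,1]$ and $s\in[-1,1]$ put
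$$
C_{t,s}:=(1-|s|)\bigl((1-t)C_0+tC_1\bigr)+\max\{s,0\}\,C^++\max\{-s,0\}\,C^-.
$$
All these copulas have the given $\beta$. For fixed $t$, the function $s\mapsto\tau(C_{t,s})$ is continuous and non-decreasing, and it runs from $\tau(C^-)\le\tau$ to $\tau(C^+)\ge\tau$. So the compact set $\{(t,s):\tau(C_{t,s})=\tau\}$ has a non-empty interval as its section over each $t$, and is therefore connected. It contains $(0,0)$ and $(1,0)$. Hence $\rho(C_{t,s})$ takes every value between $\rho(C_0)$ and $\rho(C_1)$ on this set.
\end{proof}

\begin{Example}
Let $\beta=0$, so that $a=b=\frac14$. For $\tau=0$ we have $q=\frac12$, which is infeasible for $\Lambda_4$. By \eqref{slope}, the minimum defining $\Lambda_2$ is attained at $r_1=\frac14$ and $r_2=(3+\sqrt5)/8$, and it equals $\frac{19}{64}$. So for $\beta=\tau=0$ the exact range of $\rho$ is $[-\frac{13}{32},\frac{13}{32}]$, whereas the planar regions allow $[-\frac12,\frac12]$. For $\beta=0$ and $\tau=\frac34$ the planar regions allow $\rho\in[\frac58,\frac{13}{16}]$, but only $\rho=\frac{13}{16}$ occurs.
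\end{Example}

Both parts of the proof use the fact that $\beta$ fixes the masses of finitely many rectangles. Gini's $\gamma$ does not have this property, and we leave the region $\Omega_{\gamma,\tau,\rho}$ open.

\end{document}
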